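# Two-Stage Beamforming Without Channel Covariance: A Worst-Case Threshold at Half the Streams for Resolvable One-Ring Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two-stage beamforming (TSB) for frequency division duplex (FDD) massive MIMO relies on channel covariance matrices (CCMs), which are expensive to learn. We determine how much of its multiplexing gain can be guaranteed with very few learning pilots. We use the beam-domain one-ring model with $M$ antennas, $K$ users and training length $\tau$. The users are assumed resolvable, which holds if no two angle ranges end at the same beam. At a signal-to-noise ratio (SNR) polynomial in $M$ and $K$, $O(\varepsilon^{-2}\log M)$ adaptive pilots with one-bit feedback give a pre-beamformer with at least $(1-\varepsilon)/2$ of the streams of the best design based on exact CCMs. The constant $1/2$ is optimal in the worst case. For $M>2K$, exceeding it takes $\Omega(K/(\tau^2\log \mathrm{SNR}))$ pilots, even with unquantized feedback. With two scattering clusters per user, logarithmically many pilots guarantee no constant fraction. Finally, for resolvable one-ring users and $\tau$ between a third and a half of the coherence block, the learned design attains $(1-\varepsilon)/6$ of the sum capacity pre-log with known CCMs and perfect feedback.

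**Index Terms**—Massive MIMO, two-stage beamforming, channel covariance, pilot overhead, multiplexing gain.

## I. INTRODUCTION

An FDD base station (BS) learns the downlink channel from pilots and feedback, whose cost grows with the array. TSB lowers this cost with a pre-beamformer that depends only on the channel statistics. Joint spatial division and multiplexing builds it from the CCMs of user groups [2]. Active channel sparsification (ACS) selects users and discrete Fourier transform (DFT) beams to maximize the number of streams under a given downlink training length (DTL), and infers the CCMs from uplink pilots [3]. The resulting gains were analyzed for orthogonal groups in [4] and for overlapping eigenspaces in [5], with known CCMs in both cases.

Song *et al.* [1] proposed to skip CCM estimation. Their bandit algorithm learns a beam selection with large received energy, while hypothesis tests refine the angle range (AR) of each user. Their logarithmic regret analysis starts from the time at which the ARs have settled. It leaves open how many pilots are needed before TSB works well, and whether this is fewer than estimating the statistics would take. Multi-user beam alignment [6] and group testing for consecutive positives [7] locate narrow supports with logarithmically many tests. They do not determine how wide ARs overlap, which is what governs the DTL.

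In this paper, we answer these questions for the number of streams, which determines the high-SNR slope of the effective spectral efficiency. We work in the beam-domain model used in [1], [3] and prove three results.

1. For resolvable one-ring users and polynomial SNR, $O(\varepsilon^{-2}\log M)$ pilots give $(1-\varepsilon)/2$ of the optimal number of streams. This pilot count does not depend on $K$ or $\tau$ (Theorem 1).
2. For $M>2K$, guaranteeing more than one half takes $\Omega(K/(\tau^2\log\mathrm{SNR}))$ pilots. For fixed $\tau$, $K$ proportional to $M$ and polynomial SNR, the cost therefore jumps exponentially at one half. In the same regime, with two clusters per user, every constant fraction is this expensive once $K$ is large (Theorem 2 and Corollary 1). Multi-cluster channels were left as future work in [1].
3. For resolvable one-ring users and a DTL between a third and a half of the block, the learned design is within a factor $6/(1-\varepsilon)$ of the capacity pre-log. The benchmark allows arbitrary coding, known CCMs and perfect feedback (Theorem 3 and Corollary 2).

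Several ingredients are borrowed. Probing by binary digits appears in [6], and the link between rank and matchings in [3]. We also use the shifting idea of [8], the earliest-endpoint rule of interval scheduling [9], and entropy bounds by auxiliary densities [10]. A factor-two barrier is known for interval selection with limited memory [11], where both the objective and the resource are different.

*Notations:* $[a,b]$ and $(a,b]$ are intervals of integers. $\mathbf B_E$ consists of the rows of $\mathbf B$ indexed by $E$. For Hermitian matrices, $\preceq$ is the positive semidefinite order. The density of $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ is $\varphi(\cdot\,;\boldsymbol\Sigma)$, and $h(\cdot)$ is differential entropy in nats.

## II. PRELIMINARY

A BS with $M\ge2$ antennas serves $K$ single-antenna users. We write all transmitted signals in the DFT basis and label the beams $0,\dots,M-1$. As in the large-array model of [1], [3], user $k$ hears only a set $\Phi_k$ of beams and receives

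$$y_{k,t}=\sum_{b\in\Phi_k}g_{k,b}\,x_{b,t}+n_{k,t}.\tag{1}$$

The gains $g_{k,b}\sim\mathcal{CN}(0,p_{k,b})$ and the noises $n_{k,t}\sim\mathcal{CN}(0,1)$ are independent, with $p_{k,b}\ge p_{\min}>0$ on $\Phi_k$. The gains are redrawn independently in each coherence block of $T$ symbols. They form a $K\times M$ matrix $\mathbf G$, with zeros outside the supports. Each pilot has energy at most $P$.

In the *one-ring* case, the AR $\Phi_k=[l_k,u_k]$ is an interval with lower edge $l_k$ and upper edge $u_k$. We assume this case unless two clusters are mentioned. The learning BS knows neither $\Phi_k$ nor $p_{k,b}$.

Within one block, let $\mathbf x_b$ be the sequence sent on beam $b$ and $\mathbf y_k$ the sequence received by user $k$. For a set $E$ of beams, define

$$\boldsymbol\Sigma(E)=\mathbf I+\sum_{b\in E}\mathbf x_b\mathbf x_b^H.\tag{2}$$

Suppose the inputs depend causally on the outputs. Given the earlier blocks and the messages and randomness of the BS, the outputs of a block have density

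$$\prod_k\varphi\Big(\mathbf y_k;\ \mathbf I+\sum_{b\in\Phi_k}p_{k,b}\,\mathbf x_b\mathbf x_b^H\Big),\tag{3}$$

where the inputs are evaluated at the argument $(\mathbf y_1,\dots,\mathbf y_K)$. Indeed, given the gains, the density is a product of noise densities. At a fixed argument the inputs are constants, so the gains integrate out exactly as they do without feedback.

## III. THE PROPOSED PROBE BASED TSB SCHEME

### A. Problem Formulation

A *design* $(S,\mathbf B)$ consists of a set $S$ of users and an arbitrary pre-beamforming matrix $\mathbf B$ with $M$ rows. It is *feasible* if

$$\operatorname{rank}\mathbf B_{\Phi_k}\le\tau\quad\text{for all }k\in S.\tag{4}$$

When $\mathbf B$ selects DFT beams, (4) is the sparsity constraint of [1], [3], imposed on the selected users. The number of streams $s(S,\mathbf B)$ is the almost sure rank of $\mathbf G_S\mathbf B$.

As in [3], a feasible design gives the sum rate pre-log

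$$(1-\tau/T)\,s(S,\mathbf B).\tag{5}$$

To see this, send scaled pilots $\mathbf B\mathbf Q$, where $\mathbf Q$ is a generic matrix with $\tau$ columns. The matrices $\mathbf B_{\Phi_k}\mathbf Q$ and $\mathbf B_{\Phi_k}$ have the same column space, so the feedback determines $\mathbf G_S\mathbf B$ with error $O(P^{-1/2})$. Zero forcing on a maximal nonsingular submatrix then leaves interference that is bounded in probability.

With exact CCMs, the best number of streams is

$$\mathcal P_1:\qquad \nu=\max_{S,\mathbf B}\ s(S,\mathbf B)\quad\text{s.t. (4)}.\tag{6}$$

We compare $\nu$ with a quantity that is easier to learn. Order the users by upper edge, breaking ties by user index. A set of users $k_1,k_2,\dots$, listed in this order, is a *$\tau$-staircase* if

$$l_{k_i}>u_{k_{i-\tau}}\quad\text{for all }i>\tau.\tag{7}$$

Equivalently, each AR in the set meets at most $\tau-1$ ARs that precede it. Hence subsets of a $\tau$-staircase are $\tau$-staircases. Let $\sigma$ be the largest size of a $\tau$-staircase.

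**Lemma 1:** Every beam lies in at most $\tau$ ARs of a $\tau$-staircase. Moreover, $\nu\le2\sigma$.

*Proof:* The last AR containing a given beam meets all the others that contain it. This proves the first claim.

Take an optimal design and a realization for which $\mathbf G_S\mathbf B$ has a nonsingular $\nu\times\nu$ submatrix, with row set $S'$. By the Cauchy–Binet formula, there is a set $J$ of $\nu$ beams such that the $S'\times J$ submatrix of $\mathbf G$ is nonsingular and the rows of $\mathbf B_J$ are independent. The first property gives a bijection $\pi:S'\to J$ with $\pi(k)\in\Phi_k$. The second, together with (4), gives $|J\cap\Phi_k|\le\tau$ for $k\in S'$.

Fix $k\in S'$. Consider the users $k'\in S'$ that equal or precede $k$ and satisfy $u_{k'}\ge l_k$. They are of two kinds.

- If $\pi(k')\ge l_k$, then $\pi(k')\in\Phi_k$. There are at most $\tau$ such users.
- The others satisfy $\pi(k')<l_k\le u_{k'}$. The one with the smallest $\pi(k')$ hears the beams of all of them, so there are again at most $\tau$.

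Thus $S'$ is a $2\tau$-staircase. Its first, third, fifth, … users form a $\tau$-staircase of size at least $\nu/2$. ∎

Fix $\varepsilon\in(0,1)$ and set

$$w=\lfloor\varepsilon\tau/8\rfloor,\quad q=w+1,\quad r=\Big\lfloor\frac{\tau-2w}{q}\Big\rfloor,\quad L=\lceil6/\varepsilon\rceil,\quad m=\lceil\log_2M\rceil.\tag{8}$$

Note that $r\ge1$. Call $\Phi_k\cap[u_k-w,u_k]$ the *tail* of user $k$. Let $K_0$ be the least number of users that must be removed so that the others can be assigned distinct beams in their tails. The users are *resolvable* if $K_0=0$.

Distinct upper edges imply $K_0=0$. For fixed $K$ and ARs drawn independently from a continuous distribution, this holds with probability tending to one as $M\to\infty$.

### B. Adaptive Sector Partition

To *probe* a set $E$ of beams, the BS sends one pilot with amplitude $\sqrt{P/M}$ on each beam of $E$. User $k$ reports whether $|y_{k,t}|^2$ exceeds a threshold $\zeta$. For now, assume that this bit correctly tells whether $\Phi_k$ meets $E$. Errors are treated in Theorem 1.

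We first divide the beams into sectors that can be searched simultaneously. Add dummy beams, heard by nobody, so that there are $2^m$ beams.

*Step 1 ($2m$ probes).* For each binary digit and each of its two values, probe the beams whose label has that value in that digit. The answers reveal the leading digits common to all beams of $\Phi_k$, and hence the smallest dyadic interval containing $\Phi_k$.

Define the *middle beam* of a dyadic interval as the last beam of its left half, or as its only beam if its length is one. Each AR contains the middle beam of its smallest dyadic interval. The BS therefore knows one beam in every AR.

*Step 2 ($m$ probes).* Process the levels $i=0,\dots,m$ in turn. Let $U$ be the union of the intervals declared full at lower levels, and probe $U$. No probe is needed at level $0$, where $U$ is empty. Declare a dyadic interval $\mathcal D$ of length $2^i$ *full* if at least $\tau$ users satisfy $\Phi_k\subseteq\mathcal D\setminus U$. At the end, let $Z$ consist of the first, middle and last beams of all full intervals.

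*Step 3 (one probe).* Let $Z_1$ consist of the $L$-th, $2L$-th, … elements of $Z$ in increasing order. Probe $Z_1$ and discard the users that hear it. The maximal intervals disjoint from $Z_1$ are the *sectors*. Each remaining AR lies in one sector, which the BS identifies from Step 1.

**Lemma 2:** Step 3 discards at most $3\sigma/L$ users of any $\tau$-staircase. Every $\tau$-staircase inside a sector has fewer than $2L\tau$ users.

*Proof:* For each full interval, choose $\tau$ of the users that made it full. Two dyadic intervals are nested or disjoint, so ARs chosen for different full intervals are disjoint. Each chosen AR thus meets at most $\tau-1$ others, and the chosen users form a $\tau$-staircase. There are therefore at most $\sigma/\tau$ full intervals, and $|Z_1|\le3\sigma/(\tau L)$. The first claim follows from Lemma 1.

Next we show that an interval $W$ disjoint from $Z$ contains the ARs of fewer than $\tau$ users. Suppose otherwise. Since $W$ avoids the end beams of every full interval, any full interval meeting $W$ contains $W$. At least one does, for otherwise the top-level interval would have been declared full.

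Let $\mathcal D$ be the smallest full interval containing $W$. As $W$ avoids its middle beam, $W$ lies in one half of $\mathcal D$. When that half was examined, $U$ did not meet $W$, by the minimality of $\mathcal D$. That half was therefore declared full, a contradiction.

A sector contains at most $L-1$ beams of $Z$. They meet at most $(L-1)\tau$ ARs of a staircase. They also split the sector into at most $L$ intervals, each containing fewer than $\tau$ ARs. This proves the second claim. ∎

### C. The Probe Based Pre-Beamformer Design

*Step 4.* In each sector, users are selected in batches $j=1,2,\dots$. Let $z_j$ denote the upper edge of the last user of batch $j$, and let $z_0$ be one less than the first beam of the sector. A user $k$ of the sector is a *candidate* for batch $j$ if

- it comes after the last user of batch $j-1$, when $j>1$; and
- $l_k>z_{j-r}$, when $j>r$.

Batch $j$ consists of the first $q$ candidates. If there are fewer than $q$, all of them are taken and the sector is finished.

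Each batch takes at most $m+3$ probes. Bisection with $m$ probes of the form $\{b>z\}$ finds $z_j$. Two more such probes show which users have upper edge below, at or above $z_j$. This identifies the batch and the users after it. Finally, the probe $\{b\le z_j\}$ supplies the condition needed for batch $j+r$.

All these sets are restricted to the sector. Since a user hears only its own sector, one pilot carries the current probes of all sectors.

*Step 5.* Let $S$ be the set of selected users. For each user of batch $j$, give $\mathbf B$ one column, with independent $\mathcal{CN}(0,1)$ entries on the window

$$W_j=(z_{j-1}-2w,\ z_j]\ \cap\ \text{(the sector)}\tag{9}$$

and zeros elsewhere. Spreading the columns over a window removes the need to find the edges of individual users.

> **Algorithm 1: The Probe Based Pre-Beamformer Design**
>
> **Data:** $M,\tau,\varepsilon$ and the threshold $\zeta$. **Result:** $(S,\mathbf B)$.
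>
> 1. Probe the binary digits to find the dyadic interval of each user.
> 2. Find the full intervals level by level and form $Z$.
> 3. Cut at every $L$-th beam of $Z$ and discard the users that hear a cut.
> 4. In all sectors in parallel, select batches of $q$ users by bisection.
> 5. Draw the columns of $\mathbf B$ on the windows (9).

**Theorem 1:** Consider any one-ring ARs in the model (1). Let $\delta\in(0,1)$ and

$$N=3m+1+(m+3)\lceil2L\tau/q\rceil=O(\varepsilon^{-2}\log M).\tag{10}$$

Set $\zeta=\ln(NK/\delta)$ and suppose that $Pp_{\min}\ge MNK\zeta/\delta$. With probability at least $1-\delta$, Algorithm 1 uses at most $N$ pilots and returns a feasible design with

$$s(S,\mathbf B)\ \ge\ (1-\varepsilon)\sigma-K_0\ \ge\ \frac{1-\varepsilon}{2}\,\nu-K_0.\tag{11}$$

The pilots may lie in one coherence block or in several.

*Proof:* We first analyze the run in which every bit is correct.

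*Number of pilots.* By the second candidate condition, the AR of a user in batch $j$ misses all ARs in batches up to $j-r$. Since $rq\le\tau$, the users selected in a sector form a $\tau$-staircase. By Lemma 2, a sector has at most $\lceil2L\tau/q\rceil$ nonempty batches. This gives (10), because $L\le7/\varepsilon$ and $\tau/q\le8/\varepsilon$.

*Number of users.* Fix a $\tau$-staircase of size $\sigma$, and suppose that $n$ of its users lie in a given sector. Put $\tau'=(r-1)q+1$. From (8),

$$\tau\ \ge\ \tau'\ \ge\ \tau-4w\ \ge\ (1-\varepsilon/2)\tau.$$

Among these $n$ users, keep the first $\tau'$ out of each successive run of $\tau$. The kept users $o_1,\dots,o_{n'}$ form a $\tau'$-staircase, and $n'\ge n\tau'/\tau$.

We claim that every $o_i$ with $(j-1)q<i\le\min(jq,n')$ is a candidate for batch $j$. Assume this for all smaller $j$. Then each earlier batch $j'$ has $q$ users and ends no later than $o_{j'q}$. In particular, $o_i$ comes after batch $j-1$. If $j>r$, then $i-\tau'\ge(j-r)q$, and so

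$$l_{o_i}>u_{o_{i-\tau'}}\ge u_{o_{(j-r)q}}\ge z_{j-r}.$$

The claim follows by induction, and hence at least $n'$ users are selected in the sector. Summing over the sectors and using Lemma 2,

$$|S|\ge(1-\varepsilon/2)(1-3/L)\sigma\ge(1-\varepsilon)\sigma.\tag{12}$$

*Feasibility.* Let $k$ belong to batch $j$. Its AR misses the windows of other sectors and those of batches up to $j-r$. Batches $j-r+1,\dots,j$ have at most $rq$ columns. Later windows meet $\Phi_k$ only within the $2w$ beams of $(z_j-2w,z_j]$. Thus $\operatorname{rank}\mathbf B_{\Phi_k}\le rq+2w\le\tau$.

*Number of streams.* There is a set $S'\subseteq S$ of at least $|S|-K_0$ users with distinct beams $\pi(k)$ in their tails. We check that $\pi(k)\in W_j$ when $k$ is in batch $j$. Clearly $\pi(k)\le z_j$.

- If $w\ge1$, then $\pi(k)\ge u_k-w\ge z_{j-1}-w>z_{j-1}-2w$.
- If $w=0$, take for $S'$ the first selected user with each upper edge. Then $\pi(k)=u_k>z_{j-1}$.

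Consider the submatrix of $\mathbf G\mathbf B$ whose rows and columns belong to $S'$. Its determinant is a polynomial in the Gaussian entries of $\mathbf G$ and $\mathbf B$. Setting $g_{k,\pi(k)}=B_{\pi(k),k}=1$ for $k\in S'$, and all other entries to zero, makes the submatrix the identity. The polynomial is therefore nonzero, and $s(S,\mathbf B)\ge|S'|$ almost surely. Together with (12) and Lemma 1, this gives (11).

*Errors.* The probes of the error-free run are determined by the ARs, so they do not depend on the gains or the noise. For each of these probes and each user, a false alarm has probability $e^{-\zeta}=\delta/(NK)$. If the AR meets the probed set, the output is Gaussian with variance at least $Pp_{\min}/M$. A miss then has probability at most $\zeta M/(Pp_{\min})\le\delta/(NK)$. By the union bound, the actual run coincides with the error-free run with probability at least $1-\delta$. ∎

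The SNR requirement can be traded for one more logarithm. If $Pp_{\min}\ge8M$ and $\zeta=2$, each bit is wrong with probability at most $1/4$. By Hoeffding's inequality, repeating each probe in $\lceil8\ln(NK/\delta)\rceil$ different blocks and taking majority votes gives the same guarantee (11).

## IV. CONVERSE RESULTS

### A. The Cost of More Than Half of the Streams

We now allow any learning scheme. It may randomize, choose arbitrary pilots of energy at most $P$, and observe every output exactly before choosing the next pilot. After $N$ pilots it returns a design.

**Theorem 2:** Let $K=nR$ with integers $n\ge1$ and $R>\tau$, and let $M\ge2K+1$. There are $n$ geometries with distinct upper edges, unit variances on the supports and $\nu\ge R$, for which the following hold.

1. Every support is a union of at most two intervals. If $R=2\tau$, the geometries can be chosen to be one-ring.
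2. For every $T$ and every scheme with $N$ pilots, in at least one of these geometries

$$\Pr\{\text{the design is feasible and has more than }\tau\text{ streams}\}\le\frac RK+R\sqrt{\frac{8N\ln(1+P)}{K}}.\tag{13}$$

*Proof:* *Construction.* Geometry $0$ is a reference with nested ARs $\Phi_k=[K-k,K+k]$, $k=1,\dots,K$. Put $E_j=[K-jR,K+jR]$. Group $j$ consists of the users $(j-1)R<k\le jR$. For $j=1,\dots,n$, geometry $j$ changes only the supports of group $j$.

In the two-cluster case, set $\Phi_k=E_{j-1}\cup\{K+k\}$ in this group. Serving the group on the beams $K+k$ gives $R$ streams.

In the one-ring case $R=2\tau$, set

$$\Phi_k=\begin{cases}[K-k-\tau,\ K+k]&\text{for the first }\tau\text{ users of the group},\\ [K-k+\tau,\ K+k]&\text{for the last }\tau\text{ users of the group}.\end{cases}$$

Serve the first half of the group on their lower edges and the second half on their upper edges. Neither half hears the beams of the other, so this design is feasible and has $2\tau$ streams.

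In both constructions, and also in geometry $0$,

$$E_{j-1}\subseteq\Phi_k\subseteq E_j\quad\text{for all }k\text{ in group }j.\tag{14}$$

*A good design identifies the geometry.* Let $k^*$ be the largest user index in $S$, and let $\hat\jmath$ be its group, with $\hat\jmath=0$ if $S$ is empty. Suppose that geometry $j$ holds, $S$ is nonempty and $\hat\jmath\ne j$. Then $\Phi_{k^*}$ contains the supports of all users in $S$. The rows of $\mathbf G_S\mathbf B$ therefore lie in the row space of $\mathbf B_{\Phi_{k^*}}$, so a feasible design has at most $\tau$ streams. It thus suffices to bound $\Pr_j\{\hat\jmath=j\}$, where $\Pr_j$ refers to geometry $j$.

*The groups share one budget.* Using the first $t$ pilots in (2), define

$$\Lambda_j(t)=\sum_{\text{blocks}}\big[\ln\det\boldsymbol\Sigma(E_j)-\ln\det\boldsymbol\Sigma(E_{j-1})\big].$$

Appending a pilot multiplies $\det\boldsymbol\Sigma(E)$ by a Schur complement. This complement is the minimum of $\mathbf v^H\boldsymbol\Sigma(E)\mathbf v$ over vectors with last entry $1$, so it is nondecreasing in $E$. Hence $\Lambda_j(t)$ is nonnegative and nondecreasing in $t$. Telescoping and Hadamard's inequality give

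$$\sum_{j=1}^n\Lambda_j(N)\le N\ln(1+P).\tag{15}$$

*A group with a small budget cannot be tested.* Fix $j$ and $\eta>0$. Modify the scheme so that, when its next pilot would make $\Lambda_j$ exceed $\eta$, it sends zeros from then on. The modified scheme always has $\Lambda_j(N)\le\eta$.

Let $f_0$ and $f_j$ be its output densities in geometries $0$ and $j$, given its randomness. Let $f_+$ be the density when all users of group $j$ have support $E_j$ and the other users are unchanged. By (14), for each user of group $j$ and each block,

$$\varphi\big(\mathbf y_k;\boldsymbol\Sigma(\Phi_k)\big)\le\frac{\det\boldsymbol\Sigma(E_j)}{\det\boldsymbol\Sigma(E_{j-1})}\ \varphi\big(\mathbf y_k;\boldsymbol\Sigma(E_j)\big).$$

By (3), $f_+\ge e^{-R\eta}f_0$ and $f_+\ge e^{-R\eta}f_j$ pointwise. The total variation distance between $f_0$ and $f_j$ is therefore at most $2(1-e^{-R\eta})\le2R\eta$.

Since $\Lambda_j$ is nondecreasing, the event $\{\Lambda_j(N)\le\eta,\ \hat\jmath\ne j\}$ for the original scheme is the event that the modified scheme never switches to zeros and returns $\hat\jmath\ne j$. Its probabilities in geometries $0$ and $j$ thus differ by at most $2R\eta$. Taking complements,

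$$\Pr\nolimits_j\{\hat\jmath=j\}\le\Pr\nolimits_0\{\hat\jmath=j\}+\Pr\nolimits_0\{\Lambda_j(N)>\eta\}+2R\eta.$$

Average over $j$, and apply Markov's inequality and (15):

$$\frac1n\sum_{j=1}^n\Pr\nolimits_j\{\hat\jmath=j\}\le\frac1n+\frac{N\ln(1+P)}{n\eta}+2R\eta.$$

Minimizing over $\eta$ and substituting $n=K/R$ gives (13). ∎

**Corollary 1:** Let $M\ge2K+1$. Consider schemes that succeed with probability at least $2/3$ on every geometry of the stated type with distinct upper edges and unit variances.

1. Let $K\ge12\tau$ be a multiple of $2\tau$. For one-ring users, obtaining more than $\nu/2$ streams requires
$$N\ge\frac{K}{128\,\tau^2\ln(1+P)}.$$
2. Let $\beta\ge2$ be an integer, and let $K\ge6\beta\tau$ be a multiple of $\beta\tau$. For users with up to two clusters, obtaining more than $\nu/\beta$ streams requires
$$N\ge\frac{K}{32\,\beta^2\tau^2\ln(1+P)}.$$

*Proof:* Apply Theorem 2 with $R=2\tau$ and $R=\beta\tau$, respectively. Success requires more than $\tau$ streams. Since $R/K\le1/6$, the last term of (13) must be at least $1/2$. ∎

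For fixed $\tau$, $M=2K+1$ and a sufficiently large polynomial $P$, every fraction below one half thus costs $O(\log M)$ pilots for one-ring users with distinct upper edges. Every fraction above one half costs $\Omega(M/\log M)$. The latter is tight up to the logarithm, because $M$ single-beam probes reveal all ARs.

Two consequences concern the approach of [1]. First, exact ARs determine an optimal design. Taking $\tau=1$ in part 1, any method that recovers all ARs needs at least $K/(128\ln(1+P))$ pilots in the worst case. Second, the one-ring geometries above differ from geometry $0$ only in edges that have moved by $\tau$ beams. Part 1 therefore also applies to tracking, when the previous ARs are known exactly and edges can move that far.

### B. Comparison With the Sum Capacity

Let $C(P)$ be the sum capacity of (1) under average power $P$, when all terminals know the CCMs and the BS receives every output causally and without error. No terminal is given the gains in advance. Define

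$$\chi=\limsup_{P\to\infty}C(P)/\ln P.$$

In this subsection, $O(1)$ terms may depend on $K$, $M$, $T$, the variances and a parameter $\eta\in(0,1)$, but not on the input or on $P$. We first show that receivers with nested supports contribute a bounded pre-log, however many of them there are.

**Lemma 3:** Let $\mathbf y_1,\dots,\mathbf y_n\in\mathbb C^T$ be the outputs, in one block, of receivers of the form (1) with supports $E_1\subseteq\dots\subseteq E_n$. The input $\mathbf X$ may depend arbitrarily on the gains and the noise. If $\mathbb E\|\mathbf X\|_F^2\le\Gamma$, then

$$h(\mathbf y_1,\dots,\mathbf y_n)-\sum_{i=1}^n\mathbb E\ln\det\boldsymbol\Sigma(E_i)\le\Big(\frac{T(T-1)}2+\eta T^2\Big)\ln(1+\Gamma)+O(1).\tag{16}$$

*Proof:* Let $\mathbf A_i=\mathbf I+\sum_{j\le i}\mathbf y_j\mathbf y_j^H$. For a positive definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_T$, define

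$$\Psi(\mathbf A)=\sum_{t=1}^T\ln(\lambda_1\cdots\lambda_t).$$

Write the coordinates of $\mathbf y_i$ in an ordered eigenbasis of $\mathbf A_{i-1}$ as $\sqrt{\lambda_t}\,v_t$, where $\lambda_t=\lambda_t(\mathbf A_{i-1})$. In this basis, the leading $t\times t$ minor of $\mathbf A_i$ equals

$$\lambda_1\cdots\lambda_t\,(1+|v_1|^2+\dots+|v_t|^2).$$

By Cauchy interlacing, it is at most the product of the $t$ largest eigenvalues of $\mathbf A_i$. Hence

$$\sum_{t=1}^T\ln(1+|v_t|^2)\le\Psi(\mathbf A_i)-\Psi(\mathbf A_{i-1}).$$

Entropy is at most the cross-entropy with any density. For each $v_t$, we use the density

$$f(v)=\frac\eta\pi\,(1+|v|^2)^{-1-\eta},\qquad v\in\mathbb C.\tag{17}$$

This gives

$$h(\mathbf y_i\mid\mathbf y_1,\dots,\mathbf y_{i-1})\le\mathbb E\ln\det\mathbf A_{i-1}+(1+\eta)\,\mathbb E\big[\Psi(\mathbf A_i)-\Psi(\mathbf A_{i-1})\big]+O(1).$$

Summing over $i$ and using $\mathbf A_0=\mathbf I$,

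$$h(\mathbf y_1,\dots,\mathbf y_n)\le\sum_{i=1}^n\mathbb E\ln\det\mathbf A_i+\mathbb E\big[(1+\eta)\Psi(\mathbf A_n)-\ln\det\mathbf A_n\big]+O(1).\tag{18}$$

The expression in brackets equals $\sum_t[(1+\eta)(T-t+1)-1]\ln\lambda_t(\mathbf A_n)$. Its coefficients are nonnegative, so it is at most $(T(T-1)/2+\eta T^2)\ln\lambda_1(\mathbf A_n)$.

Let $\mathbf g_j$ and $\mathbf n_j$ be the gain and noise vectors of receiver $j$. By the Cauchy–Schwarz inequality,

$$\mathbf y_j\mathbf y_j^H\preceq(\|\mathbf g_j\|^2+\|\mathbf n_j\|^2)\,\boldsymbol\Sigma(E_j).\tag{19}$$

Put $V=1+\sum_j(\|\mathbf g_j\|^2+\|\mathbf n_j\|^2)$, so that $\mathbb E\ln V=O(1)$. Since the supports are nested, $\mathbf A_i\preceq V\boldsymbol\Sigma(E_i)$. In particular, $\lambda_1(\mathbf A_n)\le V(1+\|\mathbf X\|_F^2)$. Substituting these bounds into (18) and applying Jensen's inequality proves (16). ∎

**Theorem 3:** For any one-ring ARs in the model (1), any $T$ and any integer $\tau\ge1$,

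$$\chi\le\Big(1+\frac{T-1}{\tau}\Big)\sigma.\tag{20}$$

This holds without resolvability, and even if the users decode jointly.

*Proof:* Scan the users in order, and accept a user whenever the accepted set remains a $\tau$-staircase. At most $\sigma$ users are accepted. By (7), a rejected user hears the upper edges of the last $\tau$ users accepted before it. Let $Z^*$ consist of the upper edges of the $\tau$-th, $2\tau$-th, … accepted users. Then $|Z^*|\le\sigma/\tau$, and every rejected user hears a beam of $Z^*$.

Assign each rejected user $k$ to one such beam $z$. Replace it by two virtual receivers with supports $[l_k,z]$ and $(z,u_k]$, each with an independent noise of variance $1/2$. Their outputs add up to the original output. After scaling by $\sqrt2$, each has the form (1), possibly with empty support. For a fixed $z$, the left supports are nested, and so are the right supports. We now have at most $2|Z^*|$ nested families and at most $\sigma$ accepted users.

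Take a reliable code of sum rate $R_{\rm sum}$ over $n$ blocks. Let $\mathbf Y_i$ collect the outputs of all these receivers in block $i$, and let $\Gamma_i$ be the expected input energy in that block. Let $\mathsf W$ comprise the messages and the randomness of the BS. Fano's inequality gives

$$nT\,(R_{\rm sum}-o(1))\le\sum_{i=1}^n\big[h(\mathbf Y_i)-h(\mathbf Y_i\mid\mathsf W,\mathbf Y_1,\dots,\mathbf Y_{i-1})\big].\tag{21}$$

In (3), the covariance of a receiver with support $E$ is at least $\min(1,p_{\min})\boldsymbol\Sigma(E)$. Dropping the nonnegative quadratic forms from the negative log-density yields

$$h(\mathbf Y_i\mid\mathsf W,\mathbf Y_1,\dots,\mathbf Y_{i-1})\ge\sum_{\text{receivers}}\mathbb E\ln\det\boldsymbol\Sigma(E)-O(1).$$

Every term of this sum is nonnegative.

Bound $h(\mathbf Y_i)$ by the sum of the entropies of the nested families and of the accepted users. Apply Lemma 3 to each family. For an accepted user, apply (17) to each output symbol and use (19) to get

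$$h(\mathbf y_k)\le(1+\eta)T\ln(1+\Gamma_i)+O(1).$$

The $i$-th term of (21) is therefore at most

$$\Big[(1+\eta)T\sigma+\frac\sigma\tau\big(T(T-1)+2\eta T^2\big)\Big]\ln(1+\Gamma_i)+O(1).$$

The average of the $\Gamma_i$ is at most $TP$. Apply Jensen's inequality and divide by $nT\ln P$. Letting $n\to\infty$, then $P\to\infty$, and then $\eta\to0$ gives (20). ∎

**Corollary 2:** Suppose that the users are one-ring and resolvable, and that $T/3\le\tau\le T/2$. On the success event of Theorem 1, the design returned by Algorithm 1 has pre-log at least $(1-\varepsilon)\chi/6$. If $N\le T/2$ and the $N$ probes are charged to every coherence block, its pre-log is still at least

$$(1-\varepsilon)\Big(1-\frac{2N}{T}\Big)\frac\chi6.$$

*Proof:* Put $x=\tau/T$. By (5), (11) and (20), the pre-log is at least

$$(1-x)(1-\varepsilon)\sigma\ge(1-\varepsilon)\frac{x(1-x)}{1+x}\,\chi.$$

The fraction is at least $1/6$, because $(2x-1)(3x-1)\le0$. Charging the probes replaces $1-x$ by $1-x-N/T$, which is at least $(1-x)(1-2N/T)$. ∎

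Thus, for fixed $\varepsilon$ and $T\gg\log M$, the BS can afford to redesign the pre-beamformer in every block, using no statistics from earlier blocks.

## V. CONCLUSION

We have determined the worst-case price of TSB without CCMs for resolvable one-ring users at polynomial SNR. Logarithmically many pilots secure almost half of the optimal streams and, with a suitable DTL, a constant fraction of the capacity pre-log. For fixed DTL, guaranteeing more than half needs a number of pilots nearly linear in the number of users. With two clusters per user, the same is true of every constant fraction.

These results concern multiplexing gain in the beam-domain model, which neglects leakage between beams, and they assume feedback after every probe. The constants in (10) are not optimized, and for small arrays a full beam sweep is cheaper than this bound. It remains open whether the term $K_0$ can be removed from (11), and how far the factor $6$ can be reduced.
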